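\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\origin}{\boldsymbol 0}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\sc Embeddability of Multivariate Regularly Varying Mass Functions without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
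Wang and Resnick showed that a regularly varying mass function on $\ZZ_+^2$ embeds in a regularly varying function of a continuous variable if it is eventually monotone. We prove that under standard or power law scaling no side condition is needed, in any dimension. For other scalings embeddability can fail. Among scalings whose normalized ratios are monotone in a weak sense, we determine exactly those for which every regularly varying mass function is embeddable. For example, $(t,t+1)$ and $(t,t,t+1)$ have this property, while $(t,t+\log t)$ and $(t,t+1,t+2)$ do not. For all continuous, strictly increasing, regularly varying scalings of positive index, the embedding relation holds off a meagre set. For these scalings we also show that a condition on the marginal tails decides whether the limit of a regularly varying mass function, normalized as a density, is the density of the tail measure. We check this condition in the directed preferential attachment model.
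\end{abstract}

\bigskip\noindent{\bf Keywords:} Multivariate regular variation, embeddability, mass functions, Baire category, preferential attachment.

\section{Introduction}
Many heavy tailed data sets consist of vectors of counts, the in- and out-degrees of the nodes of a network being a familiar example. A model for such data usually yields a mass function on a lattice, whereas the theory of heavy tails is written for functions and measures with a continuous scale parameter. One therefore needs a way to pass from the first setting to the second.

Recall that a positive measurable function $h$ is regularly varying with index $\rho\in\RR$, written $h\in RV_\rho$, if
\[
\lim_{t\to\infty}h(st)/h(t)=s^\rho,\qquad s>0.
\]
In one dimension the passage costs nothing. If a positive sequence satisfies $u([ns])/u(n)\to s^\rho$ for all $s>0$, then the step function $u([\cdot])$ belongs to $RV_\rho$; see Bojanic and Seneta \cite{BS} and \cite[Theorem 1.9.5]{BGT}. The sequence is said to be \emph{embeddable}.

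In several dimensions most results of this kind carry side conditions. For densities see de Haan and Resnick \cite{dHR79,dHR87} and de Haan and Omey \cite{dHO}. For multiple sequences see Yakymiv \cite{Y}, whose Tauberian theorem assumes one-sided weak oscillation. The embedding problem on $\ZZ_+^2$ was taken up by Wang and Resnick \cite{WR}; we use the numbering of the arXiv version of their paper. They prove that a regularly varying mass function is embeddable if it is eventually decreasing in both arguments (Theorem 3.1 and Corollary 3.1). Under power law scaling they obtain the same conclusion if convergence along a continuous parameter is assumed on the unit sphere (Theorem 4.1 and Corollary 4.1). They regard some additional condition as necessary, but give no example that fails to be embeddable.

We show that the need for a condition depends on the scaling functions $b_i\in RV_{c_i}$, $c_i>0$, which as in \cite{WR} are continuous and strictly increasing. If $b_i(t)=t^{c_i}$, then every regularly varying array on $\ZZ_+^d$ is embeddable (Theorem \ref{power}). So monotonicity can be deleted from \cite[Theorem 3.1]{WR}. Our main result, Theorem \ref{main}, treats all scalings for which the ratios $b_i^{1/c_i}/b_j^{1/c_j}$ are monotone in a weak sense. For these it gives an explicit condition that is necessary and sufficient for every regularly varying mass function to be embeddable. Roughly, the curve $b(t)$ may depart from a power curve in only one coordinate at a time, and over a short stretch only by a small fraction of the lattice spacing. We do not classify the remaining scalings, whose ratios oscillate. For them we prove that the embedding relation can fail only on a meagre set (Theorem \ref{generic}).

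The use of Baire category to pass from sequential to continuous limits is the method of the Croft--Kingman theorem \cite{Croft,Kingman}. Kendall \cite{Kendall} applied it to regular variation; see also \cite[Section 1.9]{BGT} and the extensions by Bingham and Ostaszewski \cite{BO}. These results concern a function of one variable, and Theorem \ref{power} is an adaptation of their argument to step functions. It works because the curves $t\mapsto b(t)x$ and $t\mapsto b(t)r^cx$ then have the same trace. For general scalings the traces differ, and the work in Theorem \ref{main} is to decide when they still pass through the same lattice cells.

Section \ref{prelim} collects the definitions, a category lemma and the facts we need about preferential attachment. Section \ref{emb} contains the embedding theorems. Section \ref{general} deals with arbitrary scalings and with the relation between a mass function and its measure, where we correct and extend \cite[Theorem 3.2(2)]{WR}. Section \ref{appl} applies this to the network model.

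\section{Preliminaries}\label{prelim}
\subsection{Scalings and Regularly Varying Measures}
Throughout, $d\ge2$, $n$ is an integer variable and $t$ is a real variable. Products, quotients, inequalities and integer parts $[\cdot]$ of vectors are taken coordinatewise. We write $\|\cdot\|$ for the maximum norm, $e_1,\dots,e_d$ for the standard basis and $\one=(1,\dots,1)$.

A \emph{scaling} is a vector $b=(b_1,\dots,b_d)$ of positive, continuous, strictly increasing functions on a half-line, with $b_i\in RV_{c_i}$ and $c_i>0$. Put
\[
r^cx=(r^{c_1}x_1,\dots,r^{c_d}x_d),\qquad \ell_i=c_i^{-1}\log b_i,\qquad \ell=(\ell_1,\dots,\ell_d),\qquad \ell_{ij}=\ell_i-\ell_j .
\]
Let $h\in RV_\rho$, $s>0$ and $t\to\infty$. The uniform convergence theorem \cite[Theorem 1.5.2]{BGT} and the monotonicity of $b_i$ give
\begin{equation}\label{uct}
\frac{t'}{t}\to s\iff \ell_i(t')-\ell_i(t)\to\log s,
\qquad\text{and in that case}\quad \frac{h(t')}{h(t)}\to s^\rho .
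\end{equation}

Let $\MM$ be the set of Borel measures on $\RR_+^d\setminus\{\origin\}$ that are finite on sets bounded away from $\origin$. Convergence $\nu_t\to\nu$ in $\MM$ means convergence of the integrals of all bounded continuous functions that vanish near $\origin$. By \cite[Theorem 2.1]{LRR}, uniformly continuous test functions suffice, and the convergence implies $\nu_t(A)\to\nu(A)$ for Borel sets $A$ bounded away from $\origin$ with $\nu(\partial A)=0$.

\subsection{Regularly Varying Arrays and Embeddability}
For an array $u:\ZZ_+^d\to[0,\infty)$, a scaling $b$ and $h\in RV_\rho$, $\rho\in\RR$, set
\[
f_t(x)=\frac{u([b(t)x])}{h(t)},\qquad x\in(0,\infty)^d .
\]
The next definition is that of \cite[Section 2.2]{WR}, written in dimension $d$.

\begin{definition}
The array $u$ is \emph{regularly varying} with scaling $b$ and limit $\lambda$ if, for some such $h$,
\begin{equation}\label{rv}
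\lim_{n\to\infty}f_n(x)=\lambda(x)\in(0,\infty),\qquad x\in(0,\infty)^d .
\end{equation}
It is \emph{embeddable} if moreover
\begin{equation}\label{embed}
\lim_{t\to\infty}f_t(x)=\lambda(x),\qquad x\in(0,\infty)^d .
\end{equation}
\end{definition}

We do not assume that $\lambda$ is continuous, or that it has the scaling property
\begin{equation}\label{hom}
\lambda(s^cx)=s^\rho\lambda(x),\qquad s>0,\ x\in(0,\infty)^d .
\end{equation}
The only regularity available is that each $f_n$ is \emph{right-continuous}: $f_n(y')\to f_n(y)$ as $y'\to y$ with $y'\ge y$. This is enough for the following version of a classical lemma of Osgood.

\begin{lemma}\label{baire}
Let $\phi_n$ be right-continuous functions on a nonempty open set $U\subset\RR^k$ that converge pointwise to a finite limit. For each $\eps>0$ there are a nonempty open box $J\subset U$, an integer $N$ and a number $\kappa$ such that
\begin{equation}\label{box}
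|\phi_n(y)-\kappa|\le\eps,\qquad y\in J,\ n\ge N .
\end{equation}
\end{lemma}

\begin{proof}
The countably many sets $\{y\in U:|\phi_n(y)-\kappa|\le\eps\text{ for all }n\ge N\}$, with $N\ge1$ and $\kappa$ rational, cover $U$. By Baire's theorem one of them is dense in an open box $J\subset U$. Each $y\in J$ is a limit of points $y'\ge y$ of that set, so it belongs to the set by right-continuity.
\end{proof}

Suppose \eqref{rv} holds and fix $x$. The lemma applies to
\begin{equation}\label{phi}
\phi_n(r)=r^{-\rho}f_n(r^cx),\qquad r>0 .
\end{equation}
We transfer information from these functions to $f_t(x)$ by the implication
\begin{equation}\label{transfer}
[b(t)x]=[b(n)r^cx]\quad\Longrightarrow\quad f_t(x)=\phi_n(r)\,\frac{r^\rho h(n)}{h(t)} .
\end{equation}
By \eqref{uct}, the last fraction tends to $1$ if $t\to\infty$ while $r$ and $t/n$ tend to the same positive limit.

\subsection{The Directed Preferential Attachment Model}\label{model}
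In the model of \cite{BBCR}, one edge is added at each step. With probabilities $\alpha,\beta,\gamma>0$, summing to one, it leads from a new node to an old one, joins two old nodes, or leads from an old node to a new one. Old heads are chosen proportionally to in-degree plus $\delta_{\rm in}>0$, and old tails proportionally to out-degree plus $\delta_{\rm out}>0$. Let $(I,O)$ have the limiting empirical distribution of in- and out-degree, with mass function $p$, and put
\[
c_1=\frac{\alpha+\beta}{1+\delta_{\rm in}(\alpha+\gamma)},\qquad
c_2=\frac{\beta+\gamma}{1+\delta_{\rm out}(\alpha+\gamma)} .
\]
Write $T_\delta(q)$ for a negative binomial variable with generating function $z\mapsto q^\delta(1-(1-q)z)^{-\delta}$. By \cite[Theorem 2]{SRT}, as recalled in \cite[(2.6), (2.7)]{WR}, the law of $(I,O)$ is a mixture of two laws of the form
\begin{equation}\label{mix}
\bigl(a_1+T_{\delta_1}(W^{-c_1}),\ a_2+T_{\delta_2}(W^{-c_2})\bigr),\qquad \PP[W>w]=1/w,\quad w\ge1,
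\end{equation}
whose coordinates are independent given $W$. The parameters $(a_1,a_2,\delta_1,\delta_2)$ equal $(1,0,\delta_{\rm in}+1,\delta_{\rm out})$ with weight $\gamma/(\alpha+\gamma)$ and $(0,1,\delta_{\rm in},\delta_{\rm out}+1)$ with weight $\alpha/(\alpha+\gamma)$.

By \cite[(3.13), (4.10)]{WR}, $p$ satisfies \eqref{rv} with $b_i(t)=t^{c_i}$ and $h(t)=t^{-1-c_1-c_2}$. After the substitution $z=w^{c_1}$ in their integrals, the limit $\lambda$ is the same mixture of the functions
\begin{equation}\label{palimit}
\int_0^\infty\prod_{i=1}^2 w^{-c_i}k_{\delta_i}(w^{-c_i}x_i)\,\frac{\dd w}{w^2},
\qquad k_\delta(v)=\frac{v^{\delta-1}e^{-v}}{\Gamma(\delta)} .
\end{equation}

\section{Embeddability and the Scaling Functions}\label{emb}
We begin with power laws. The standard case is $c_1=\dots=c_d=1$.

\begin{theorem}[Standard case and power law scaling]\label{power}
If $b_i(t)=t^{c_i}$ for all $i$, then every array satisfying \eqref{rv} is embeddable, and its limit satisfies \eqref{hom}.
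\end{theorem}

\begin{remark}
Unlike in one dimension, the convergence need not be locally uniform. The array $u(i,j)=(1+1_{\{i=j\}})(1+i+j)^{-3}$ is regularly varying with standard scaling, and both uniformity and continuity of the limit fail along the diagonal.
\end{remark}

\begin{proof}[Proof of Theorem \ref{power}]
Fix $x$ and $\eps>0$, apply Lemma \ref{baire} to \eqref{phi}, and fix $\bar r\in J$. Given $t$, put $n=[t/\bar r]$ and $r=t/n$. Then $r\to\bar r$ and $b(t)x=b(n)r^cx$, so \eqref{transfer} gives $\limsup_t|f_t(x)-\kappa|\le\eps$. Taking integer $t$ shows that $|\lambda(x)-\kappa|\le\eps$. Hence $\limsup_t|f_t(x)-\lambda(x)|\le2\eps$, which proves \eqref{embed}. Finally, \eqref{hom} follows from $f_t(s^cx)=f_{st}(x)h(st)/h(t)$.
\end{proof}

We turn to the non-standard case in general.

\begin{definition}
A function $g$ is \emph{coarsely increasing} if for each $s>1$ there is a $T$ such that $g(t')\ge g(t)$ whenever $t\ge T$ and $t'\ge st$. A scaling is \emph{ordered} if, for all $i,j$, at least one of $\ell_{ij}$ and $\ell_{ji}$ is coarsely increasing.
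\end{definition}

A scaling is ordered whenever the ratios $b_i^{1/c_i}/b_j^{1/c_j}$ are eventually monotone, and so whenever the $b_i$ are logarithmico-exponential functions. The usual second order condition on these ratios also suffices; see Section \ref{second}.

To measure the departure of $b$ from a power curve between times $t$ and $st$, define
\begin{equation}\label{omega}
\omega(t,s)=\inf\bigl\{b_j(t)|v|:\ \ell(st)-\ell(t)=w\one+ve_j,\ \ 1\le j\le d,\ \ v,w\in\RR\bigr\},
\end{equation}
with $\inf\emptyset=\infty$. For power laws $\omega=0$. For $d=2$,
\begin{equation}\label{omega2}
\omega(t,s)=\min\{b_1(t),b_2(t)\}\,|\ell_{12}(st)-\ell_{12}(t)| .
\end{equation}
For $d\ge3$, $\omega(t,s)$ is infinite unless $d-1$ coordinates of $\ell(st)-\ell(t)$ are equal.

\begin{theorem}[Non-standard case]\label{main}
For an ordered scaling $b$ the following are equivalent.
\begin{enumerate}[\rm(a)]
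\item Every array that is regularly varying with scaling $b$ is embeddable.
\item Every strictly positive probability mass function that is regularly varying with scaling $b$ is embeddable.
\item $\displaystyle\lim_{s\downarrow1}\ \limsup_{t\to\infty}\ \omega(t,s)=0$.
\end{enumerate}
When these hold, every limit function in \eqref{rv} satisfies \eqref{hom}.
\end{theorem}

Clearly (a) implies (b). Section \ref{suff} shows that (c) implies (a) and \eqref{hom}, and Section \ref{nec} shows that (b) implies (c).

\subsection{Sufficiency of the Condition}\label{suff}
The plan is to trap $b(t)x$ between two points of the form $b(n)r^cx$, one with $r<1$ and one with $r>1$. These points will differ in a single coordinate and by less than one.

\begin{lemma}\label{shadow}
Let $b$ be ordered and satisfy {\rm(c)}, and fix $x\in(0,\infty)^d$. There is an $a>1$ such that for every large $T$ there are indices $i\ne j$, depending on $T$, with the following property. For $t,t'\in[T/a^2,Ta^2]$ put
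\[
r(t,t')=\exp\{\ell_i(t)-\ell_i(t')\},\qquad z(t,t')=b(t')\,r(t,t')^c\,x .
\]
Then
\begin{equation}\label{close}
z_k(t,t')=b_k(t)x_k\quad(k\ne j),\qquad |z_j(t,t')-b_j(t)x_j|<\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eps_0=1/(10\max_kc_kx_k)$. Choose $a>1$ such that $a^{6c_k}<2$ for all $k$ and $\limsup_t\omega(t,a^6)<\eps_0$. Put $T_\pm=Ta^{\pm3}$. For large $T$ there are $j,v,w$ with
\[
\ell(T_+)-\ell(T_-)=w\one+ve_j,\qquad b_j(T_-)|v|<\eps_0 .
\]
Take any $i\ne j$. Since $b$ is ordered, for large $T$ the values of each $\ell_{ki}$ on $[T/a^2,Ta^2]$ lie between $\ell_{ki}(T_-)$ and $\ell_{ki}(T_+)$. On this interval, therefore, $\ell_{ki}$ is constant for $k\ne j$ and $\ell_{ji}$ varies by at most $|v|$. By the definition of $z$,
\begin{equation}\label{zformula}
z_k(t,t')=b_k(t)x_k\exp\bigl\{c_k\bigl(\ell_{ki}(t')-\ell_{ki}(t)\bigr)\bigr\},\qquad 1\le k\le d .
\end{equation}
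This gives the first part of \eqref{close}. For large $T$ we have $c_j|v|\le1$ and $b_j(t)\le2b_j(T_-)$. Since $|e^y-1|\le2|y|$ for $|y|\le1$,
\[
|z_j(t,t')-b_j(t)x_j|\le4c_jx_j\,b_j(T_-)|v|<\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof that {\rm(c)} implies {\rm(a)} and \eqref{hom}]
Let $u$ satisfy \eqref{rv}. Fix $x$, and take $a,i,j$ from Lemma \ref{shadow}. Because $b_k(Ta)-b_k(T/a)\to\infty$ for every $k$, for each large $T$ there is a time $t^*\in[T/a,Ta]$ with $b_j(t^*)x_j\in\ZZ+\frac12$. By \eqref{close},
\begin{equation}\label{centre}
[z(t^*,t')]=[b(t^*)x]\qquad\text{for all }t'\in[T/a^2,Ta^2].
\end{equation}

Fix $\eps>0$. Apply Lemma \ref{baire} to \eqref{phi} on $(1/a,1)$ and on $(1,a)$. This gives intervals $J_-\subset(1/a,1)$ and $J_+\subset(1,a)$, with constants $\kappa_-$ and $\kappa_+$. Fix $\bar r_\pm\in J_\pm$. For $t\in[T/a,Ta]$ put
\[
n_\pm=[t/\bar r_\pm],\qquad r_\pm=r(t,n_\pm).
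\]
For large $T$ both integers lie in $[T/a^2,Ta^2]$. By \eqref{uct}, $r_\pm$ and $t/n_\pm$ tend to $\bar r_\pm$ as $T\to\infty$, uniformly in $t$. So \eqref{box} and \eqref{transfer} show that, for large $T$, all $t\in[T/a,Ta]$ and either sign,
\begin{equation}\label{either}
[z(t,n_\pm)]=[b(t)x]\quad\Longrightarrow\quad |f_t(x)-\kappa_\pm|\le2\eps .
\end{equation}
At $t=t^*$ this applies with both signs, by \eqref{centre}. Hence $|\kappa_+-\kappa_-|\le4\eps$.

Now take $t=T$. We have $n_+<T<n_-$, with ratios bounded away from $1$. As $b$ is ordered, $\ell_{ji}(T)$ lies between $\ell_{ji}(n_+)$ and $\ell_{ji}(n_-)$ for large $T$. By \eqref{zformula}, $b_j(T)x_j$ then lies between $z_j(T,n_+)$ and $z_j(T,n_-)$. These two numbers differ by less than $1$, so one of them has the same integer part as $b_j(T)x_j$. The other coordinates agree by \eqref{close}. Thus \eqref{either} applies with at least one sign, and
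\[
|f_T(x)-\kappa_+|\le6\eps\qquad\text{for all large }T.
\]
Integer values of $T$ give $|\lambda(x)-\kappa_+|\le6\eps$. So $\limsup_T|f_T(x)-\lambda(x)|\le12\eps$, and \eqref{embed} holds at every $x$.

For \eqref{hom}, fix $s\in(1/a,a)$ and define $t'$ by $\ell_i(t')=\ell_i(t^*)-\log s$. By \eqref{uct}, $t^*/t'\to s$, so $t'\in[T/a^2,Ta^2]$ for large $T$. Since $r(t^*,t')=s$, \eqref{centre} gives
\[
f_{t'}(s^cx)=f_{t^*}(x)\,h(t^*)/h(t').
\]
Letting $T\to\infty$ and using \eqref{embed} at $x$ and at $s^cx$, we get $\lambda(s^cx)=s^\rho\lambda(x)$. The same argument applies at every point $r^cx$. Hence $r\mapsto r^{-\rho}\lambda(r^cx)$ is locally constant on $(0,\infty)$, and therefore constant.
\end{proof}

\subsection{Necessity of the Condition}\label{nec}
We construct a set of lattice points that is reached by $[b(t)x]$ at arbitrarily large real times for some $x$, but by each sequence $[b(n)y]$ only finitely often. The first step selects the times. Later, $b(t)x$ will be placed very near the top of its cell in the coordinates $S_+$ and very near the bottom in the coordinates $S_-$.

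\begin{lemma}\label{times}
Let $b$ be ordered and suppose {\rm(c)} fails. There are non-integers $\tau_k\to\infty$, numbers $\theta_k>0$, sets $S_+,S_-,S_0\subset\{1,\dots,d\}$ with $S_+$ and $S_-$ nonempty and disjoint, and pairs
\[
(i,j),\ (i',j')\in(S_+\cup S_0)\times(S_-\cup S_0)
\]
with the following properties.
\begin{enumerate}[\rm(i)]
\item $\inf_k\theta_kb_l(\tau_k)>0$ for each $l\in S_0$.
\item For each $s>1$ and all large $k$,
\begin{align*}
\ell_{ij}(t)-\ell_{ij}(\tau_k)&\ge\theta_k\qquad\text{if }t\ge s\tau_k,\\
\ell_{i'j'}(t)-\ell_{i'j'}(\tau_k)&\ge\theta_k\qquad\text{if }\sqrt{\tau_k}\le t\le\tau_k/s .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Sums of coarsely increasing functions are coarsely increasing. So the relation ``$\ell_{ij}$ is coarsely increasing'' is total and transitive, and we may relabel the coordinates so that every $g_m=\ell_{m,m+1}$, $1\le m<d$, is coarsely increasing.

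Since (c) fails, there are $\eps>0$ and $s_k\downarrow1$ with $\limsup_t\omega(t,s_k)>\eps$. Choose $t_k\to\infty$ with $\omega(t_k,s_k)>\eps$, each so large that
\[
\Delta_{m,k}:=g_m(s_kt_k)-g_m(t_k)\ge0,\qquad 1\le m<d .
\]
After passing to a subsequence, the set $M=\{m:\Delta_{m,k}>0\}$ does not depend on $k$. It is nonempty because $\omega(t_k,s_k)>0$. Put $\theta_k=\frac13\min_{l\in M}\Delta_{l,k}$.

Fix $m\in M$ with $2\le m\le d-2$ if there is one, and let $m=\min M$ otherwise. By continuity there is a non-integer $\tau_k\in(t_k,s_kt_k)$ for which $g_m(\tau_k)$ lies in the open middle third of $[g_m(t_k),g_m(s_kt_k)]$.

Fix $s>1$. Call $t$ \emph{late} if $t\ge s\tau_k$, and \emph{early} if $\sqrt{\tau_k}\le t\le\tau_k/s$. Since $s_k\to1$, for large $k$ and every $l<d$ we have
\begin{equation}\label{lateearly}
\begin{aligned}
g_l(t)&\ge\max\{g_l(\tau_k),g_l(s_kt_k)\}&&\text{for late }t,\\
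g_l(t)&\le\min\{g_l(\tau_k),g_l(t_k)\}&&\text{for early }t.
\end{aligned}
\end{equation}
In particular, $g_m(t)-g_m(\tau_k)$ is at least $\theta_k$ for late $t$ and at most $-\theta_k$ for early $t$.

If $d\ge3$ and $M=\{1,d-1\}$, compare $g_{d-1}(\tau_k)$ with the midpoint of $[g_{d-1}(t_k),g_{d-1}(s_kt_k)]$. Along a further subsequence it is always at least the midpoint (case ``high'') or always below it (case ``low''). By \eqref{lateearly}, in the high case $g_{d-1}(t)-g_{d-1}(\tau_k)\le-\theta_k$ for early $t$, and in the low case $g_{d-1}(t)-g_{d-1}(\tau_k)\ge\theta_k$ for late $t$.

The following table covers all cases.
\[
\small
\begin{array}{l|cc|ccc}
\text{case}&(i,j)&(i',j')&S_+&S_-&S_0\\ \hline
d=2&(1,2)&(2,1)&\{1\}&\{2\}&\{1,2\}\\
d\ge3,\ M=\{1\}&(1,2)&(3,1)&\{3\}&\{2\}&\{1\}\\
d\ge3,\ M=\{d-1\}&(d-1,d)&(d,d-2)&\{d-1\}&\{d-2\}&\{d\}\\
\text{high}&(1,2)&(d,d-1)&\{1,d\}&\{2,d-1\}&\emptyset\\
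\text{low}&(d-1,d)&(2,1)&\{2,d-1\}&\{1,d\}&\emptyset\\
2\le m\le d-2&(m,m+1)&(m+2,m-1)&\{m,m+2\}&\{m-1,m+1\}&\emptyset
\end{array}
\]
In each row $\ell_{ij}=g_i$, and $g_i(t)-g_i(\tau_k)\ge\theta_k$ for late $t$. Also $\ell_{i'j'}=-(g_{j'}+\dots+g_{i'-1})$. For early $t$, every term of this sum has $g_l(t)-g_l(\tau_k)\le0$, and one has $g_l(t)-g_l(\tau_k)\le-\theta_k$. This proves (ii).

In the first three rows, for $l\in S_0$, the vector $\ell(s_kt_k)-\ell(t_k)$ has the form $w\one\pm3\theta_ke_l$. Hence $3\theta_kb_l(\tau_k)\ge3\theta_kb_l(t_k)\ge\omega(t_k,s_k)>\eps$, which proves (i).
\end{proof}

\begin{lemma}\label{invisible}
Let $b$ be ordered and suppose {\rm(c)} fails. There are $x\in(0,\infty)^d$ and $\tau_k\to\infty$ such that the set $E=\{[b(\tau_k)x]:k\ge1\}$ has the following property: for every $y\in(0,\infty)^d$, we have $[b(n)y]\in E$ for only finitely many integers $n$.
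\end{lemma}

\begin{proof}
Take the objects of Lemma \ref{times}. Since $\tau_k$ is not an integer and each $\ell_l$ is strictly increasing, we can choose $0<\eta_k<\min\{1,\theta_k/2\}$ with
\begin{equation}\label{eta}
\eta_k<\ell_l([\tau_k]+1)-\ell_l(\tau_k),\qquad \eta_k<\ell_l(\tau_k)-\ell_l([\tau_k]),\qquad 1\le l\le d .
\end{equation}
Let $V_k$ be the open set of $x\in(0,\infty)^d$ for which the fractional part of $b_l(\tau_k)x_l$ lies in $(1-\eta_k,1)$ for all $l\in S_+$ and in $(0,\eta_k)$ for all $l\in S_-$. As $S_+$ and $S_-$ are disjoint and $b_l(\tau_k)\to\infty$, each set $\bigcup_{k\ge K}V_k$ is dense. By Baire's theorem, the points lying in infinitely many $V_k$ are dense. Choose such a point $x$ with coordinates so large that
\begin{equation}\label{xlarge}
c_lx_l\inf_k\theta_kb_l(\tau_k)>4,\qquad l\in S_0 .
\end{equation}
Pass to a subsequence so that $x\in V_k$ for all $k$.

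Write $z=b(\tau_k)x$. Suppressing $k$, define the logarithmic distances from $z$ to the faces of its cell by
\[
\xi_l^+=\frac1{c_l}\log\frac{[z_l]+1}{z_l},\qquad \xi_l^-=\frac1{c_l}\log\frac{z_l}{[z_l]} .
\]
For large $k$ we have $c_l[z_l]\ge1$ and $[z_l]\ge z_l/2$. The inequality $\log(1+v)\le v$ and \eqref{xlarge} then give
\begin{equation}\label{margins}
\xi_l^+\le\eta_k\ \ (l\in S_+),\qquad \xi_l^-\le\eta_k\ \ (l\in S_-),\qquad
\xi_l^++\xi_l^-\le\frac{2}{c_lz_l}<\frac{\theta_k}2\ \ (l\in S_0).
\end{equation}
In particular, $\xi_i^++\xi_j^-<\theta_k$ and $\xi_{i'}^++\xi_{j'}^-<\theta_k$.

Suppose that for some $y$ there are infinitely many $n$ with $[b(n)y]=[b(\tau_k)x]$, where $k=k(n)$. Along these $n$ we have $k\to\infty$ and $b_l(n)/b_l(\tau_k)\to x_l/y_l$ for all $l$. Put $s=(x_1/y_1)^{1/c_1}$. By \eqref{uct}, first $n/\tau_k\to s$, and then $y_l=s^{-c_l}x_l$ for all $l$. The equality of integer parts now reads
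\begin{equation}\label{incell}
-\xi_l^-\le\ell_l(n)-\ell_l(\tau_k)-\log s<\xi_l^+,\qquad 1\le l\le d .
\end{equation}

If $s>1$, subtract \eqref{incell} for $l=j$ from \eqref{incell} for $l=i$. This gives
\[
\ell_{ij}(n)-\ell_{ij}(\tau_k)<\xi_i^++\xi_j^-<\theta_k .
\]
Since $n\ge\sqrt s\,\tau_k$ eventually, this contradicts Lemma \ref{times}(ii). If $s<1$, then eventually $\sqrt{\tau_k}\le n\le\sqrt s\,\tau_k$, and the pair $(i',j')$ gives the same contradiction.

Finally let $s=1$. If $n\ge[\tau_k]+1$, take $l\in S_+$. By \eqref{eta} and \eqref{margins}, $\ell_l(n)-\ell_l(\tau_k)>\eta_k\ge\xi_l^+$. If $n\le[\tau_k]$, take $l\in S_-$, for which $\ell_l(n)-\ell_l(\tau_k)<-\eta_k\le-\xi_l^-$. Both contradict \eqref{incell}.
\end{proof}

\begin{proof}[Proof that {\rm(b)} implies {\rm(c)}]
Suppose (c) fails, and take $x$, $\tau_k$ and $E$ from Lemma \ref{invisible}. The inverse functions $b_i^{\leftarrow}\in RV_{1/c_i}$ are defined and positive on some half-line $[K,\infty)$. Put
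\[
u_0(m)=\Bigl(\sum_{i=1}^db_i^{\leftarrow}(m_i+K)\Bigr)^{\rho},\qquad m\in\ZZ_+^d .
\]
Since $b_i^{\leftarrow}(v)\ge v^{1/(2c_i)}$ for large $v$, we can take $\rho$ so negative that $u_0$ is summable. For every $y\in(0,\infty)^d$,
\[
\lim_{t\to\infty}t^{-\rho}u_0([b(t)y])=\lambda_0(y):=\Bigl(\sum_{i=1}^dy_i^{1/c_i}\Bigr)^\rho .
\]
Let $u=Cu_0(1+1_E)$, where $C$ makes the total mass one. This is a strictly positive probability mass function. By Lemma \ref{invisible} it satisfies \eqref{rv} with $h(t)=t^\rho$ and $\lambda=C\lambda_0$. But $f_{\tau_k}(x)\to2\lambda(x)$, so $u$ is not embeddable. This completes the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}
The assumption that $b$ is ordered cannot be dropped. The scaling $b(t)=(t,\ t+e^{-t}\sin^2\pi t)$, $t\ge2$, satisfies (c). Let $E=\{(m,m+1):m\ge0\}$. Since $b(n)=(n,n)$, each sequence $[b(n)y]$ meets $E$ only finitely often. On the other hand, for $x=(2,2)$ and $t$ slightly below $n+\frac12$ we have $[b(t)x]=(2n,2n+1)\in E$. The last proof therefore gives a regularly varying mass function that is not embeddable.
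\end{remark}

\subsection{Application to Scalings with a Second Order Condition}\label{second}
Suppose that each $\ell_{ij}$ either is eventually constant, in which case we put $A_{ij}=0$, or satisfies
\begin{equation}\label{2rv}
\lim_{t\to\infty}\frac{\ell_{ij}(st)-\ell_{ij}(t)}{A_{ij}(t)}=\int_1^sv^{\sigma_{ij}-1}\,\dd v
\quad\text{locally uniformly in }s>0,
\end{equation}
for a real number $\sigma_{ij}$ and a nonvanishing function $A_{ij}$ of constant sign.

\begin{corollary}\label{explicit}
Under this assumption, every array that is regularly varying with scaling $b$ is embeddable if and only if the following holds.
\begin{enumerate}
\item For $d=2$: $\min\{b_1(t),b_2(t)\}A_{12}(t)=O(1)$ as $t\to\infty$.
\item For $d\ge3$: there is an index $j$ such that $\ell_{ik}$ is eventually constant for all $i,k\ne j$, and $b_j(t)A_{ij}(t)=O(1)$ for $i\ne j$.
\end{enumerate}
\end{corollary}

\begin{proof}
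Suppose \eqref{2rv} holds and fix $s>1$. For large $t$ and all $r\in[s,s^2]$, the increment $\ell_{ij}(rt)-\ell_{ij}(t)$ has the sign of $A_{ij}$. Every number in $[s,\infty)$ is a product of numbers in $[s,s^2]$. So $\ell_{ij}$ or $\ell_{ji}$ is coarsely increasing, and $b$ is ordered.

For $d=2$, combine Theorem \ref{main} with \eqref{omega2} and \eqref{2rv}, noting that the integral in \eqref{2rv} is positive for $s>1$ and tends to $0$ as $s\downarrow1$.

Let $d\ge3$. For fixed $s>1$ and large $t$, the coordinates $i$ and $k$ of $\ell(st)-\ell(t)$ are equal exactly when $\ell_{ik}$ is eventually constant. If this is so for all pairs, then $\omega(t,s)=0$ eventually. If there is no $j$ such that it is so for all $i,k\ne j$, then $\omega(t,s)=\infty$ eventually. In the remaining case $j$ is unique and $\omega(t,s)=b_j(t)|\ell_{ij}(st)-\ell_{ij}(t)|$ eventually, for any $i\ne j$. We conclude as for $d=2$.
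\end{proof}

For example, the logarithm of $(t+1)/t$ satisfies \eqref{2rv} with $A(t)=-1/t$, and that of $(t+\log t)/t$ does so with $A(t)=-(\log t)/t$. In this way we obtain the following list, in which $\sigma>0$.
\[
\begin{array}{l|l}
\text{always embeddable}&\text{not always embeddable}\\ \hline
(t,\ t+1)&(t,\ t+\log t),\quad(t,\ t\log t)\\
(t,\ t,\ t+1)&(t,\ t+1,\ t+2),\quad(t,\ t,\ t+1,\ t+1)\\
(t^{c_1},\ t^{c_2}(1+t^{-\sigma})),\ \ \sigma\ge\min(c_1,c_2)&(t^{c_1},\ t^{c_2}(1+t^{-\sigma})),\ \ \sigma<\min(c_1,c_2)
\end{array}
\]
In particular, the property is not preserved when $b$ is replaced by an asymptotically equivalent scaling. The list also shows that monotonicity cannot simply be deleted from the non-standard result \cite[Corollary 3.1]{WR}.

\section{Arbitrary Scalings and Regular Variation of the Measure}\label{general}
In this section $b$ is any scaling, ordered or not. We first show that embeddability can fail only on a meagre set.

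\begin{theorem}[Generic embeddability]\label{generic}
Let $u$ satisfy \eqref{rv}. There is a dense $G_\delta$ set $G\subset(0,\infty)^d$ such that, for all $x\in G$, all $s>0$ and all $x_t\to s^cx$,
\[
\lim_{t\to\infty}f_t(x_t)=s^\rho\lambda(x).
\]
In particular, the relations in \eqref{embed} and \eqref{hom} hold at every $x\in G$.
\end{theorem}

\begin{proof}
Let $U_\eps$ be the union of the open boxes $J$ on which \eqref{box} holds with $\phi_n=f_n$ for some $N$ and $\kappa$. By Lemma \ref{baire} it is dense, so $G=\bigcap_kU_{1/k}$ is a dense $G_\delta$ set. Let $x\in G$ and $x_t\to s^cx$. Put $n=[st]$ and $y_t=b(t)x_t/b(n)$, so that $y_t\to x$. For each $k$, the points $y_t$ and $x$ eventually lie in one of the boxes defining $U_{1/k}$, whence $|f_n(y_t)-\lambda(x)|\le2/k$ for large $t$. Therefore $f_t(x_t)=f_n(y_t)h(n)/h(t)\to s^\rho\lambda(x)$.
\end{proof}

\begin{remark}
Theorem \ref{generic} contains the embedding assertion of \cite[Corollary 3.1]{WR}. Let $u$ be eventually decreasing. Given $x$ and $s>1$, choose $y\in G$ with $y<x<s^cy$. Then $\lambda(x)$ and all limit points of $f_t(x)$ lie in $[s^\rho\lambda(y),\lambda(y)]$. Letting $s\downarrow1$ gives \eqref{embed}.
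\end{remark}

One purpose of embedding is to pass from a mass function to its measure. According to \cite[Theorem 3.2(2)]{WR}, monotonicity suffices for this. That statement needs a further hypothesis, because \eqref{rv} does not see mass on the axes. For instance, let $X$ have mass function
\[
p(i,j)=C\bigl\{(1+i+j)^{-3}+(1+i)^{-2}1_{\{j=0\}}\bigr\}.
\]
It decreases in both arguments, and $t^3p([tx])\to C(x_1+x_2)^{-3}$ on $(0,\infty)^2$. This limit has integral $C/2$ over $\{x_1>1\}$, whereas $t\PP[X_1>t]\to3C/2$.

The next result shows that excess marginal mass is the only obstruction. Its proof rests on Scheff\'e's argument \cite{Sch} and uses neither monotonicity nor embeddability.

\begin{theorem}[Mass function and measure]\label{measure}
Let $X$ take values in $\ZZ_+^d$. Suppose its mass function satisfies \eqref{rv} with $h(t)=(tb_1(t)\cdots b_d(t))^{-1}$, and put $\nu(\dd x)=\lambda(x)\,\dd x$. The following are equivalent.
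\begin{enumerate}
\item $\nu\in\MM$ and $t\PP[X/b(t)\in\cdot\,]\to\nu$ in $\MM$.
\item For each $i$, $\ \limsup_nn\PP[X_i>b_i(n)]\le\nu\{x:x_i>1\}<\infty$.
\item For each $\eps>0$, $\ \int_{\|x\|>\eps}|f_t(x)-\lambda(x)|\,\dd x\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X^*=X+U$, with $U$ uniform on $[0,1)^d$ and independent of $X$. Then $f_t$ is the density of $\nu_t=t\PP[X^*/b(t)\in\cdot\,]$. Put $H_i=\{x:x_i>1\}$ and $H=\bigcup_iH_i$.

$(1)\Rightarrow(2)$. The set $H_i$ is bounded away from $\origin$ and its boundary is $\nu$-null.

$(2)\Rightarrow(3)$. For $0<\theta<1$ and large $n$ we have $b_i([\theta n])\le b_i(n)-1$. Hence $\nu_n(H_i)\le n\PP[X_i>b_i([\theta n])]$. Letting $n\to\infty$ and then $\theta\uparrow1$ gives $\limsup_n\nu_n(H_i)\le\nu(H_i)$. Now
\[
\int_{H_i}|f_n-\lambda|=\nu_n(H_i)-\nu(H_i)+2\int_{H_i}(\lambda-f_n)^+,
\]
and the last integral tends to $0$ by dominated convergence. So $f_n\to\lambda$ in $L^1(H)$.

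Let $A=\{x:\|x\|>\eps\}$, and choose $s>0$ with $s^{-c_i}\eps>1$ for all $i$. Put $n=[st]$ and $D_t=b(t)/b(n)$. Then $D_t\to(s^{-c_1},\dots,s^{-c_d})$, so $D_tA\subset H$ for large $t$. Moreover
\[
f_t(x)=f_n(D_tx)\,h(n)/h(t),\qquad h(n)/h(t)\to s^\rho .
\]
Since $f_n1_H\to\lambda1_H$ in $L^1$ and dilations act continuously on $L^1$, the functions $f_t$ converge in $L^1(A)$ as $t\to\infty$. By \eqref{rv} the limit equals $\lambda$ almost everywhere.

$(3)\Rightarrow(1)$. Each $\nu_t$ is finite, so (3) gives $\nu\in\MM$ and $\nu_t\to\nu$ in $\MM$. Let $g$ be bounded and uniformly continuous, with modulus of continuity $w_g$, and let $g$ vanish on $\{\|x\|\le2\eps\}$. For large $t$,
\[
t\,\EE\bigl|g(X/b(t))-g(X^*/b(t))\bigr|\le w_g\bigl(\max_i1/b_i(t)\bigr)\,\nu_t\{\|x\|>\eps\}\to0 .
\]
This proves (1).
\end{proof}

\subsection{Application to In- and Out-Degrees}\label{appl}
Consider the model of Section \ref{model}. Its scaling is a power law, so embeddability, obtained in \cite{WR} by separate arguments for $c_1=c_2$ and $c_1\ne c_2$, follows from Theorem \ref{power} in both cases.

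Regular variation of the law of $(I,O)$ is known from \cite{SRT}. The passage from the mass function to the measure in \cite[Remark 4.1]{WR} requires $\lambda$ to be bounded on the unit sphere, which fails by \eqref{palimit} if $\delta_{\rm in}<1$ or $\delta_{\rm out}<1$. Theorem \ref{measure} has no such restriction and gives a stronger mode of convergence.

It suffices to check condition (2) for each coordinate of each component \eqref{mix}, so we drop the index $i$. Let $G_\delta$ have density $k_\delta$. The integral of \eqref{palimit} over $\{x_i>1\}$ is
\begin{equation}\label{marg}
\int_0^\infty\PP[G_\delta>w^{-c}]\,\frac{\dd w}{w^2}=\EE\,G_\delta^{1/c}<\infty .
\end{equation}
On the other hand, with $q=(nw)^{-c}$,
\begin{equation}\label{margn}
n\PP[a+T_\delta(W^{-c})>n^c]=\int_{1/n}^\infty\PP\bigl[q(a+T_\delta(q))>w^{-c}\bigr]\,\frac{\dd w}{w^2}.
\end{equation}
The generating function shows that $qT_\delta(q)$ converges in distribution to $G_\delta$ as $q\downarrow0$. It also shows that the $k$th factorial moment of $T_\delta(q)$ is at most $\delta(\delta+1)\cdots(\delta+k-1)q^{-k}$. So every moment of $q(1+T_\delta(q))$ is bounded over $q\in(0,1]$. Take an integer $k>1/c$. By Markov's inequality, the integrand in \eqref{margn} is at most $\min\{1,Cw^{ck}\}w^{-2}$, which is integrable on $(0,\infty)$. By dominated convergence, \eqref{margn} tends to \eqref{marg}. Thus condition (2) holds, and we have proved the following.

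\begin{proposition}
In the preferential attachment model with $\alpha,\beta,\gamma,\delta_{\rm in},\delta_{\rm out}>0$, the limiting mass function $p$ of in- and out-degree satisfies, for every $\eps>0$,
\[
\lim_{t\to\infty}\int_{\{x\in(0,\infty)^2:\|x\|>\eps\}}
\bigl|t^{1+c_1+c_2}\,p([t^{c_1}x_1],[t^{c_2}x_2])-\lambda(x)\bigr|\,\dd x=0 .
\]
\end{proposition}

\end{document}
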